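# Strategyproof and Efficient Mechanisms for Large Multiple Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized mechanisms that assign bundles of at most $k\ge 2$ objects without money. We require strategyproofness (in the sense of stochastic dominance, or in expectation) and ex post Pareto efficiency at every preference profile. The $m>k$ objects and a finite preference domain containing the lexicographic orders are fixed, while the numbers of agents and of copies grow in proportion.

Apart from one knife-edge value of total supply, we determine for almost every distribution of preferences which limit assignments such mechanisms can produce. They are exactly the assignments that are envyfree and are mixtures of efficient assignments. A single sequence of anonymous mechanisms attains any measurable selection from this set almost everywhere.

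If the domain also contains the lexicographic orders with unacceptable objects, the mechanisms can be chosen so that, for almost every distribution, the outcome is envyfree up to one object for all agents with probability tending to one. On the unrestricted domain, the outcome can in the same sense be made an exactly market-clearing competitive equilibrium with nearly equal budgets.

## 1 Introduction

In a multiple assignment problem, each agent receives several indivisible objects and no payments are allowed. The leading example is the assignment of course seats to students. The known characterizations of strategyproof, non-bossy and efficient mechanisms for this problem yield dictatorships, in which agents choose whole bundles one after another [10, 15, 23, 24]. A random order makes a dictatorship symmetric, but its outcomes remain unequal: an early student takes every popular course and a late student takes none.

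Hosseini and Larson [17] studied this problem under lexicographic preferences. They showed that the random serial dictatorship quota mechanism (RSDQ) is strategyproof, ex post efficient, fair to equals, and envyfree in a lexicographic sense. They closed by asking whether any other mechanism has such properties. The issue behind their question is whether a planner who insists on exact incentives and exact efficiency must accept dictatorial outcomes.

We settle this issue for almost all large markets with a fixed set of objects. The domain may be any finite domain that contains the lexicographic orders, so complements and substitutes are allowed. Our results are the following.

- **Characterization (Theorem 1).** Suppose that total supply per agent differs from the size of some type's favorite bundle. For almost every distribution of types, the limits of strategyproof and ex post efficient mechanisms are exactly the envyfree assignments that are mixtures of efficient assignments. One sequence of anonymous mechanisms attains any measurable choice of such limits at almost every distribution.

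- **Ex post fairness (Theorem 2).** Suppose that lexicographic agents may declare objects unacceptable. There are anonymous, strategyproof and ex post efficient mechanisms whose outcome, for almost every distribution, is envyfree up to one object among *all* agents with probability tending to one. On the unrestricted domain, the outcome can also be made a competitive equilibrium with nearly equal budgets and no clearing error, again with probability tending to one.

Strategyproofness, feasibility and efficiency hold exactly, for every number of agents and at every profile. Only convergence and fairness are asymptotic. In particular, we answer the question of [17] in the version with many copies and equal treatment. Our mechanisms are envyfree ex ante in the limit, and we do not claim the exact lexicographic envyfreeness of RSDQ.

The proof perturbs RSDQ. An arbitrarily small perturbation can already destroy efficiency, because a scarce object must be used up exactly. We obtain from Cramer's rule a family of perturbations that control the consumption of scarce objects exactly and can be confined to a small set of profiles. We then combine these perturbations along a chain of price vectors, and show that the resulting probabilities come from lotteries over efficient allocations.

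## 2 Related Work

Dictatorship theorems for multiple assignment are due to Pápai [23, 24], Ehlers and Klaus [10], Hatfield [15], and Hosseini and Larson [17]. Babaioff and Manaker Morag [2] characterize serial quota mechanisms without assuming efficiency. These results concern deterministic mechanisms that are non-bossy or coalitionally strategyproof, so they are consistent with ours.

Under unit demand, Basteck and Ehlers [3] showed that strategyproofness, ex post efficiency and equal treatment do not characterize random serial dictatorship (RSD). Ben Zaquen and Holzman [4] found all market sizes for which they do. Csáji and Pejó [8] improve on RSD by correlating its random draws. The idea of perturbing RSD at selected profiles comes from Erdil [11] and from [3, 4]. These papers do not describe what the axioms permit in large markets. There, RSD converges to the probabilistic serial rule [7], and under unit demand all regular, symmetric, asymptotically strategyproof and asymptotically ordinally efficient mechanisms agree in the limit [19].

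For bundles, Budish [5] introduced envyfreeness up to one object and approximate competitive equilibrium from equal incomes. His mechanism clears the market approximately and is strategyproof in the large [1]. Budish and Cantillon [6] document the welfare cost of dictatorship in course allocation. Nguyen, Teytelboym and Vardi [21, 22] use equilibria with random budgets, which also serve as our targets in Section 7. Their mechanisms relax exact clearing and exact incentives.

Two papers are closest to ours. Hashimoto [14] approximates infinite-market mechanisms by feasible and exactly incentive compatible ones, which are efficient only asymptotically. Echenique, Erlanson and Vakarova [9] give a mechanism that is exactly efficient, but only approximately incentive compatible and envyfree near a given reference economy. We keep exact strategyproofness and exact ex post efficiency together. To our knowledge, neither theorem below was known under these two requirements.

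## 3 The Model

There is a set $M$ of $m$ objects, with $c_j$ copies of object $j$, and there are $n$ agents. A *bundle* is a set of at most $k$ distinct objects, and $\mathcal B$ is the set of bundles. An *allocation* gives each agent a bundle and uses at most $c_j$ copies of each object $j$.

Each agent has a private type in a finite set $T$. Type $t$ has a strict order $\succ_t$ on $\mathcal B$ and a nonempty set $U_t$ of utility functions representing that order. She weakly prefers one lottery to another if it gives at least as much expected utility for every function in $U_t$. Taking all representing functions gives stochastic dominance, and taking a single function gives the cardinal model. Our proofs cover both.

We write $\operatorname{top}_t(O)$ for the best bundle of type $t$ contained in $O\subseteq M$, and call $\operatorname{top}_t(M)$ her *favorite*. An order is *lexicographic* if there is a ranking of $M$ such that $B\succ B'$ exactly when the highest object of $B\triangle B'$ lies in $B$.

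All norms are $\ell_1$ norms. We write $e_i$ for a unit vector and $\chi_B$ for the indicator vector of $B$.

### 3.1 Properties

A mechanism maps each profile of reports to a lottery over allocations.

**Definition 1.** A mechanism is *strategyproof* if, whatever the others report, each agent weakly prefers her lottery under truthful reporting to her lottery under any other report. It is *ex post efficient* if it selects only Pareto efficient allocations. It is *anonymous* if permuting the agents' reports permutes the outcome accordingly. We call a mechanism with all three properties *admissible*.

**Definition 2.** An allocation $(B_1,\dots,B_n)$ is *envyfree up to one object* (EF1) if for all agents $i,i'$ there is a $j\in M$ with $B_i\succeq_i B_{i'}\setminus\{j\}$.

By RSDQ we mean the mechanism in which the agents, in uniformly random order, each take their best available bundle. It is admissible.

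### 3.2 Large Markets

We fix $M$, $k$ and $T$, and let $c^n$ be the supply when there are $n$ agents. Throughout the paper we assume:

- **(A1)** $2\le k<m$, and every lexicographic order is the order of some type.
- **(A2)** $c^n/n\to s$, where every $s_j>0$, and $\sum_j s_j\neq|\operatorname{top}_t(M)|$ for at least one type $t$.

The last condition fails only when every favorite has size $k$ and $\sum_j s_j=k$.

A *population* is a probability vector $y$ on $T$. "Almost every" refers to Lebesgue measure on this simplex. For a profile, $N\in\mathbb Z_{\ge0}^T$ denotes its vector of type counts. The profile is *typical for $y$* if $\|N/n-y\|\le n^{-1/3}$. Independent draws from $y$ give a typical profile with probability tending to one.

A *plan* $x=(x_t)_{t\in T}$ specifies a lottery over bundles for each type. Let $x_t(j)=\sum_{B\ni j}x_{tB}$.

- The plan is *envyfree* if each type $t$ weakly prefers $x_t$ to every $x_{t'}$.
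- It is *feasible at $y$* if $\sum_t y_tx_t(j)\le s_j$ for all $j$.
- It is *efficient at $y$* if it is feasible and no positive mass of agents can be moved to strictly better bundles, the others staying where they are, without violating feasibility.

The envyfree plans form a convex set. This set contains every plan in which all types choose from a common menu of bundles.

**Definition 3.** $\mathcal E(y)$ is the set of envyfree plans that are convex combinations of plans efficient at $y$.

A sequence of mechanisms, one for each $n$, *attains $x$ at $y$* if the lottery of every agent of each type $t$ converges to $x_t$, uniformly over the profiles typical for $y$.

The *interim plan* of a mechanism at $y$ gives the lottery of a uniformly chosen agent of each type when the other types are drawn independently from $y$. If $y$ has full support and a sequence attains $x$ at $y$, then its interim plans converge to $x$.

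## 4 Efficient Allocations and Prices

We describe allocations by counting agents and unused copies. Let $I=(T\times\mathcal B)\cup M$. Let $A$ be the matrix with column $(e_t,\chi_B)$ for the index $(t,B)$ and column $(0,e_j)$ for the index $j$. Put
$$P(b)=\{z\in\mathbb R^I_{\ge 0}:Az=b\}.$$

An allocation is summarized by an integer vector $\zeta\in P(N,c)$. Here $\zeta_{tB}$ counts the agents of type $t$ who hold $B$, and $\zeta_j$ counts the unused copies of $j$. Similarly, a plan $x$ feasible at $y$ gives a point $z(x)\in P(y,s)$ with $z(x)_{tB}=y_tx_{tB}$. Efficiency of a point of $P(b)$ is defined as for plans.

For prices $p\in\mathbb R_{\ge0}^M$, let $p(B)=\sum_{j\in B}p_j$ and define
$$G(p)=\{(t,B): p(B')>p(B)\text{ for all }B'\succ_tB\},$$
$$Z(p)=\{j:p_j=0\},\qquad F(p)=G(p)\cup Z(p).$$
Thus $(t,B)\in G(p)$ exactly when $B$ is the best bundle that $t$ can afford at some budget. In particular, $G(p)$ contains every type's favorite. Also, $G(p)\subseteq G(p')$ for all $p'$ sufficiently near $p$.

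Let $\mathcal U\subseteq\mathbb R^{T\times\mathcal B}$ be the open convex set of vectors $u$ such that $u_t$ represents $\succ_t$ for every $t$. The next lemma collects versions of the welfare theorems (compare [20]) and of a standard fact about multi-objective linear programs [25]. Proofs omitted from the main text are in the appendix.

**Lemma 1.** For $z\in P(b)$, the following are equivalent:

1. $z$ is efficient.
2. $\operatorname{supp}z\subseteq F(p)$ for some $p$.
3. $z$ maximizes $\sum u_{tB}z_{tB}$ over $P(b)$ for some $u\in\mathcal U$.

The efficient points form a connected union of faces of $P(b)$. An efficient integer point describes Pareto efficient allocations. If each $\zeta^n$ describes a Pareto efficient allocation with $n$ agents, then every limit point of $\zeta^n/n$ is efficient.

**Proposition 1.** Let $y$ have full support. For any sequence of strategyproof and ex post efficient mechanisms, every limit point of the interim plans at $y$ lies in $\mathcal E(y)$.

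*Proof.* Fix an agent and the others' reports. By strategyproofness, her lotteries as a function of her own report form an envyfree plan. Averages and limits of envyfree plans are envyfree.

Now draw the profile from $y$ and let $\zeta$ describe the outcome. The interim plan $x^n$ satisfies $y_tx^n_{tB}=\mathbb E[\zeta_{tB}]/n$. By Lemma 1 and compactness, the distance from $\zeta/n$ to the efficient part of $P(y,s)$ tends to zero uniformly over typical profiles. Hence every limit point of $\mathbb E[\zeta]/n$ lies in the convex hull of that compact set. ∎

## 5 Random Serial Dictatorship in Large Markets

Let $\xi^O$ be the plan in which each type $t$ receives $\operatorname{top}_t(O)$, and let
$$q(O,y)=\sum_ty_t\chi_{\operatorname{top}_t(O)}.$$

For $y$ of full support, the continuous version of RSDQ runs from time $0$ to time $1$ and starts with supply $s$. While $O$ is the set of available objects, supply is consumed at rate $q(O,y)$. Each object is ranked first by some lexicographic type, so every available object is consumed at a positive rate.

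**Definition 4.** A population $y$ of full support is *regular* if:

- **(R1)** In the continuous process, no two objects run out at the same time, and none runs out exactly at time $1$.
- **(R2)** No hyperplane spanned by columns of $A$ contains both $(y,s)$ and $(y,q(M,y))$.

**Lemma 2.** Almost every population is regular.

For a regular $y$ we use the following notation. Let $j_1,\dots,j_r$ be the objects that run out, in order, and let $J$ be the set of these objects. Put $O_i=M\setminus\{j_1,\dots,j_i\}$ and $\xi_i=\xi^{O_i}$. Let $w_i>0$ be the length of time for which $O_i$ is the available set. The process produces the plan
$$x^0=\sum_{i=0}^rw_i\xi_i .$$
We set $S_0=\operatorname{supp}z(x^0)$. By (R1), $S_0\cap M=M\setminus J$.

The next lemma is the bundle version of the convergence studied in [7].

**Lemma 3.** Let $y$ be regular and $\delta>0$. If $n$ is large enough and $N/n$ is close enough to $y$, then with probability at least $1-\delta$ a run of RSDQ has both of these properties:

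- The objects that run out are $j_1,\dots,j_r$, in this order and on different turns.
- For all $t$ and $i$, the number of agents of type $t$ who face $O_i$ is within $\delta n$ of $ny_tw_i$.

**Example 1.** Let $k=2$. Two popular objects have $s_j=0.3$, and two others have $s_j=2$. Suppose nearly everyone is lexicographic and ranks the popular objects first and second. RSDQ gives both popular objects to about 30% of the agents and neither to about 70%. It therefore violates EF1 with probability tending to one. The set $\mathcal E(y)$ also contains the equilibrium plan of Section 7, which gives one popular object to about 60% of the agents.

## 6 Strategyproof and Efficient Mechanisms

We now prove the converse of Proposition 1. We specify each agent's lottery first and construct the joint lottery afterwards.

A *schedule* $X$ assigns a plan $X(R)$ to each count vector $R$ of $n-1$ agents. An agent who reports $t$, when the others' counts are $R$, is to receive the lottery $X(R)_t$. At a profile with counts $N$, define $v(N)\in\mathbb R^I$ by
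$$v(N)_{tB}=N_t\,X(N-e_t)_{tB},\qquad Av(N)=(N,c^n).$$
Terms with $N_t=0$ are zero.

Call a vector $v$ *implementable* if it is a convex combination of integer points of $P(Av)$ that describe Pareto efficient allocations. Call $X$ *valid* if every $X(R)$ is envyfree and every $v(N)$ is implementable.

A valid schedule gives an admissible mechanism. Draw an integer point from a combination with mean $v(N)$, and distribute each type's bundles uniformly at random among the agents of that type. An agent who reports $t$ then receives $X(R)_t$. Her report does not affect $R$, so envyfreeness of $X(R)$ gives strategyproofness.

RSDQ has the valid schedule
$$X^{\mathrm{RSD}}(R)=\sum_{O\subseteq M}\omega_O(R)\,\xi^O,$$
where $\omega_O(R)$ is the probability that $O$ is the available set at the agent's turn.

Until the end of Proposition 2, we fix a regular $y$ and put $b=(y,s)$.

### 6.1 Lotteries over Efficient Allocations

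A set $S\subseteq I$ *spans* if its columns span $\mathbb R^T\times\mathbb R^M$. It *generates* if the integer combinations of its columns are all of $\mathbb Z^T\times\mathbb Z^M$.

**Definition 5.** A set $S$ is *full* if it generates and contains the support of some point of $P(b)$ whose support spans.

A superset of a full set is full. A full set is itself the support of a point of $P(b)$: add a little mass on the missing indices and correct on the spanning support.

**Definition 6.** Let $z\in P(b)$ and $\operatorname{supp}z\subseteq S$. The pair $(z,S)$ is *safe* if there is a $\rho>0$ with the following property. For every $n>1/\rho$, every $v\ge0$ with $\operatorname{supp}v\subseteq S$, with $Av$ integral and with $\|v/n-z\|<\rho$ is implementable.

For fixed $S$, safety is an open condition on the points of $P(b)$ supported in $S$. A single $\rho$ works for any compact set of safe points.

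**Lemma 4.** If $\operatorname{supp}z$ generates and $\operatorname{supp}z\subseteq S\subseteq F(p)$, then $(z,S)$ is safe. The integer points used can be taken with support in $S$.

The next lemma enlarges the set of indices that a safe point may use. It also allows long moves.

**Lemma 5.** Let $(z,S)$ be safe with $\operatorname{supp}z=S$. Let $E\subseteq F(p)$ be such that $S\cap E$ is full. Let $z^*\in P(b)$ be supported in $S\cap E$, and let $0\le\tau<1$. Then
$$\big((1-\tau)z+\tau z^*,\;S\cup E\big)$$
is safe. The convex combinations can be chosen to put weight at least $\tau$ on points supported in $E$.

The lexicographic types ensure that Lemma 5 can be applied until every efficient vertex has been reached.

**Lemma 6.** Suppose $r\ge1$.

- (a) $S_0$ is full and is contained in some $F(p)$.
- (b) Every efficient vertex of $P(b)$ is supported in a full set of the form $F(p)$.
- (c) Any two full sets of this form are joined by a finite sequence of such sets in which consecutive sets have a full intersection.

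These lemmas give a path of envyfree plans from RSDQ to any target.

**Lemma 7.** Suppose $r\ge1$, $x^*\in\mathcal E(y)$ and $0<\tau<1$. There are envyfree plans $g_1,\dots,g_{L+1}$, feasible plans $x^1,\dots,x^{L+1}$, and sets $S_0\subseteq S_1\subseteq\dots\subseteq S_L=S_{L+1}$ such that:

- (a) Each $x^l$ is a convex combination of $\xi_0,\dots,\xi_r,g_1,\dots,g_l$ with strictly positive coefficients, and $\operatorname{supp}z(x^l)=S_l$.
- (b) For $l\ge1$, the pair $(z,S_l)$ is safe for every $z$ on the segment from $z(x^{l-1})$ to $z(x^l)$.
- (c) $S_L$ contains every full set $F(p)$, and $x^{L+1}=(1-\tau)x^L+\tau x^*$.

### 6.2 Exact Control of Consumption

We want to move along this path when the others' reports are near $y$, and to stay at RSDQ elsewhere. The difficulty is that agents of different types see different vectors $N-e_t$. They therefore move by slightly different amounts, and the scarce objects no longer clear exactly. The following identity removes this error.

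Let $Q=\sum_\alpha Q_\alpha Y^\alpha$ be a homogeneous polynomial in variables $(Y_t)_{t\in T}$, and let $\theta:\mathbb R^T\to\mathbb R$ be any function. For a count vector $R$, define
$$Q^\theta(R)=n^{-\deg Q}\sum_\alpha Q_\alpha\,(R)_\alpha\;\theta\Big(\frac{R-\alpha}{n}\Big),$$
where $(R)_\alpha=\prod_tR_t(R_t-1)\cdots(R_t-\alpha_t+1)$.

Since $(N)_{\alpha+e_t}=N_t\,(N-e_t)_\alpha$, we have
$$N_t\,Q^\theta(N-e_t)=n\,(Y_tQ)^\theta(N).\tag{1}$$
If $\theta$ is continuous with compact support, then uniformly over the count vectors $R$ of $n-1$ agents,
$$Q^\theta(R)-Q(R/n)\,\theta(R/n)\to0.\tag{2}$$

**Lemma 8.** Suppose $r\ge1$. Let $d$ be a difference of two plans, and put $\sigma_j=-\sum_ty_td_t(j)$ for $j\in J$. There are homogeneous polynomials $\Gamma,\psi_1,\dots,\psi_r$ of degree $r$ with the following properties.

- $\Gamma$ has nonnegative coefficients, $\Gamma(y)=1$, and $\psi_i(y)=0$ for all $i$.
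- For every $\theta$, the function
$$H(R)=\Gamma^\theta(R)\,d+\sum_{i=1}^r\psi_i^\theta(R)\,(\xi_{i-1}-\xi_r)$$
satisfies, for every $N$ and every $j\in J$,
$$\sum_tN_t\,H(N-e_t)_t(j)=-\sigma_j\sum_tN_t\,\Gamma^\theta(N-e_t).\tag{3}$$

*Proof.* Let $C(Y)$ be the $r\times r$ matrix of linear forms with entries $C_{ai}(Y)=q(O_{i-1},Y)_{j_a}$. It is triangular, because $j_a\notin O_{i-1}$ for $a<i$. Its diagonal entries have nonnegative coefficients and are positive at $y$.

Let $\kappa(Y)$ be the vector of linear forms
$$\kappa_j(Y)=\sum_tY_t\,\big(d_t(j)+\sigma_j\big),\qquad j\in J,$$
so that $\kappa(y)=0$. Define
$$\Gamma(Y)=\frac{\det C(Y)}{\det C(y)},\qquad \psi(Y)=-\frac{\operatorname{adj}C(Y)\,\kappa(Y)}{\det C(y)}.$$
The first claim follows, and $\Gamma\kappa+C\psi=0$.

The plan $\xi_r$ uses no object of $J$. Row $j$ of the last identity therefore reads
$$\sum_tY_t\Big[\Gamma\,d_t(j)+\sum_i\psi_i\,(\xi_{i-1}-\xi_r)_t(j)+\sigma_j\Gamma\Big]=0 .$$
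Apply the linear map $Q\mapsto Q^\theta(N)$ and use (1). ∎

**Example 2.** Suppose that $J=\{j\}$ and $\sigma_j=0$. Let $a_t=1$ if the favorite of $t$ contains $j$, and $a_t=0$ otherwise. Then $H$ is a sum of exchanges between pairs of agents. When type $t$ is paired with type $t'$, her consumption of $j$ changes in proportion to $a_{t'}d_t(j)-a_td_{t'}(j)$. Her partner's consumption changes by the opposite amount. The size of the exchange is determined by evaluating $\theta$ on the other $n-2$ reports.

### 6.3 The Characterization

**Proposition 2.** Let $y$ be regular, $x^*\in\mathcal E(y)$ and $\varepsilon>0$. There is an open neighborhood $V\subseteq\mathbb R^T$ of $y$ with the following property. For every compact $K$ and open $W$ with $K\subseteq W\subseteq V$, and all large $n$, there is a valid schedule $X$ such that:

- (a) $X(R)=X^{\mathrm{RSD}}(R)$ whenever $R/n\notin W$.
- (b) $\|X(N-e_t)-x^*\|\le\varepsilon$ for all $t$ whenever $N/n\in K$.

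Suppose in addition that we are given a full set $D$ with $\operatorname{supp}z(x^*)\subseteq D\subseteq F(p)$ for some $p$. Then we can also require:

- (c) Whenever $N/n\in K$, the implementation of $v(N)$ puts weight at least $1-\varepsilon$ on points supported in $D$.

*Proof.* If $r=0$, everyone can receive her favorite, so $x^*=x^0$. In this case RSDQ works by Lemma 3.

Assume $r\ge1$. Apply Lemma 7 with $\tau\ge1-\varepsilon/2$ so close to $1$ that $\|x^{L+1}-x^*\|\le\varepsilon/2$.

Choose continuous functions $\theta_1,\dots,\theta_{L+1}:\mathbb R^T\to[0,1]$ with compact supports in $W$. Require that $\theta_l=1$ on a neighborhood of $\operatorname{supp}\theta_{l+1}$, and that $\theta_{L+1}=1$ on a neighborhood of $K$. Let $H_l$ be given by Lemma 8 for $d=x^l-x^{l-1}$ and $\theta=\theta_l$. The corresponding numbers $\sigma_j$ are
$$\sigma^l_j=z(x^l)_j-z(x^{l-1})_j .$$
Define
$$X=X^{\mathrm{RSD}}+H_1+\dots+H_{L+1}.$$
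Property (a) holds for large $n$.

Below, $\approx$ means that the difference can be made uniformly as small as we wish, by first shrinking $V$ and then taking $n$ large. The choice of $V$ does not depend on the functions $\theta_l$.

Fix $N$. Let $l$ be the largest index such that $\theta_l((N-\alpha)/n)\neq0$ for some multi-index $\alpha$ of degree $r+1$. If there is no such index, $X$ agrees with $X^{\mathrm{RSD}}$ at every $N-e_t$, and there is nothing to check.

Otherwise, $H_{l'}(N-e_t)=0$ for $l'>l$. For large $n$ we also have $N/n\in V$ and $\theta_{l'}(N/n)=1$ for $l'<l$. Lemma 3 gives $\omega_{O_i}(N-e_t)\approx w_i$. Together with (2), $\Gamma(y)=1$ and $\psi(y)=0$, this yields
$$X(N-e_t)\approx\bar x:=x^{l-1}+\theta_l(N/n)\,(x^l-x^{l-1}).\tag{4}$$
The approximation holds coefficient by coefficient when both sides are written in terms of the plans $\xi^O$ and $g_1,\dots,g_l$.

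*Envyfreeness.* The coefficients of $X(N-e_t)$ sum to one, and each is nonnegative:

- Those of $\xi_0,\dots,\xi_r,g_1,\dots,g_{l-1}$ are positive by (4), because in $\bar x$ they are bounded away from zero.
- Every other $\xi^O$ keeps its coefficient $\omega_O\ge0$.
- The coefficient of $g_l$ is a positive multiple of $\Gamma^{\theta_l}(N-e_t)$. This is nonnegative because $\Gamma$ has nonnegative coefficients.

Hence $X(N-e_t)$ is an envyfree plan.

*Implementability.* Write $v(N)=v^{\mathrm{RSD}}(N)+h$, so that $Ah=0$. By (3), for $j\in J$,
$$h_j=\sum_{l'\le l}\sigma_j^{l'}\sum_tN_t\,\Gamma^{\theta_{l'}}(N-e_t).\tag{5}$$

We claim that $h$ vanishes outside $S_l$ and is nonnegative on $S_l\setminus S_{l-1}$. For an index $(t,B)\notin S_{l-1}$, only $g_l$ can contribute to $h$, and its coefficient is nonnegative. It does not contribute if $(t,B)\notin S_l$. An object $j\notin S_{l-1}$ lies in $J$. It has $\sigma_j^{l'}=0$ for $l'<l$ and $\sigma_j^l=z(x^l)_j$, so the claim for $j$ follows from (5).

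Now split the runs of RSDQ according to whether they have the properties in Lemma 3:
$$v^{\mathrm{RSD}}(N)=\delta\,v^{\mathrm{bad}}+(1-\delta)\,v^{\mathrm{good}}.$$
Here $\delta\approx0$ is the probability of a bad run. The vector $v^{\mathrm{bad}}$ is implementable, because every run of RSDQ is Pareto efficient. The vector $v^{\mathrm{good}}$ is supported in $S_0$, and $v^{\mathrm{good}}/n\approx z(x^0)$.

Put $v'=v^{\mathrm{good}}+h/(1-\delta)$. Then $Av'=(N,c^n)$, $\operatorname{supp}v'\subseteq S_l$, and $v'/n\approx z(\bar x)$. On $S_{l-1}$, the coordinates of $z(\bar x)$ are bounded away from zero, so $v'$ is positive there. On $S_l\setminus S_{l-1}$, it is nonnegative by the claim.

By Lemma 7(b) and compactness of the finitely many segments, $v'$ is implementable. So is $v(N)=\delta v^{\mathrm{bad}}+(1-\delta)v'$. Thus $X$ is valid.

*Properties (b) and (c).* If $N/n\in K$, then $\bar x=x^{L+1}$, and (b) follows from (4). For (c), the set $F(p)$ is full because it contains $D$, so $D\subseteq S_L$. Apply Lemma 5 with $z=z(x^L)$, $E=D$ and $z^*=z(x^*)$. It gives an implementation of $v'$ with weight at least $\tau$ on points supported in $D$. Finally, $(1-\delta)\tau\ge1-\varepsilon$. ∎

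We can now state the main result.

**Theorem 1.** Assume (A1) and (A2).

- (a) For every regular population $y$, and hence for almost every $y$, the limits of interim plans of strategyproof and ex post efficient mechanisms are exactly the plans in $\mathcal E(y)$. Each of these plans is attained at $y$ by a sequence of admissible mechanisms.
- (b) Let $\varphi$ be measurable, with $\varphi(y)\in\mathcal E(y)$ for almost every $y$. Then a single sequence of admissible mechanisms attains $\varphi(y)$ at almost every $y$.

*Proof.* We begin with (b). Normalize the simplex to have measure one, and let $\varepsilon=2^{-\nu}$ for a positive integer $\nu$.

By Lemma 2 and Lusin's theorem, there is a compact set $K^*$ of regular populations, of measure greater than $1-\varepsilon$, on which $\varphi$ is continuous and $\varphi(y)\in\mathcal E(y)$. For each $y\in K^*$, take the neighborhood given by Proposition 2 for $x^*=\varphi(y)$. Shrink it so that $\varphi$ is within $\varepsilon$ of $\varphi(y)$ on its intersection with $K^*$.

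Finitely many of these neighborhoods $V_i$ cover $K^*$. Choose pairwise disjoint compact sets $K_i^*\subseteq K^*\cap V_i$ of total measure greater than $1-2\varepsilon$. Then choose compact neighborhoods $K_i$ of $K_i^*$, and bounded open sets $W_i$ with pairwise disjoint closures, such that $K_i\subseteq W_i\subseteq V_i$.

For large $n$, Proposition 2 gives a valid schedule $X_i$ for each $i$. Use $X_i(R)$ when $R/n\in W_i$, and use $X^{\mathrm{RSD}}(R)$ elsewhere. For large $n$ and any $N$, the points $(N-e_t)/n$ meet at most one $W_i$. So $v(N)$ coincides with its value under one $X_i$ or under RSDQ, and the combined schedule is valid.

For large $n$, every profile typical for some $y\in K_i^*$ has $N/n\in K_i$. At such a profile, every agent of type $t$ has a lottery within $2\varepsilon$ of $\varphi(y)_t$.

Choose thresholds $n_1<n_2<\cdots$ such that all of this holds for $\varepsilon=2^{-\nu}$ whenever $n\ge n_\nu$. Use that construction for $n_\nu\le n<n_{\nu+1}$, and use RSDQ for $n<n_1$. By the Borel–Cantelli lemma, almost every $y$ lies in $\bigcup_iK_i^*$ for all large $\nu$. This proves (b).

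In (a), necessity is Proposition 1. For sufficiency, apply Proposition 2 with $\varepsilon=2^{-\nu}$ and with $K$ a small closed ball around $y$, and choose thresholds in the same way. ∎

In the cardinal model, Theorem 1 applies in particular to every envyfree and ex ante efficient plan, which is the kind of plan that pseudo-markets [18] are designed to produce. At a regular population, such a plan can be approached while giving up neither truthfulness nor ex post efficiency.

## 7 Envyfreeness up to One Object

Convergence of each agent's lottery does not by itself make the whole allocation fair. For that we use Proposition 2(c).

Say that $T$ *allows truncation* if, for every ordered list of distinct objects (possibly empty), some type ranks the bundles made of listed objects lexicographically and above all other bundles. The unrestricted domain has this property. So does the domain of lexicographic preferences with unacceptable objects. The type with the empty list has the empty favorite, so the last condition in (A2) then holds for every positive $s$.

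An allocation is an *exact equilibrium with budgets in $[1,1+\beta]$* if there are prices, and budgets in this interval, such that every agent holds her best affordable bundle and every object with an unused copy has price zero.

**Theorem 2.** Let $2\le k<m$, let $c^n/n\to s$ with every $s_j>0$, and suppose that $T$ allows truncation.

- (a) There is a sequence of admissible mechanisms with the following property for almost every $y$. Uniformly over the profiles typical for $y$, the outcome is EF1 with probability tending to one, and the agents' lotteries are within $o(1)$ of an envyfree plan.
- (b) Suppose that every strict order on $\mathcal B$ occurs in $T$, and fix $\beta>0$. Then the sequence can be chosen so that, in the same sense, the outcome is also an exact equilibrium with budgets in $[1,1+\beta]$ with probability tending to one.

*Proof.* Take $0<\beta\le1/(k-1)$, decreasing the given $\beta$ in (b) if necessary.

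*The target.* We use an equilibrium with random budgets, as in [21, 22]. Give each agent a budget drawn uniformly from $[1,1+\beta]$, and let her buy her best affordable bundle. Since the budget has no atoms, aggregate demand $\operatorname{dem}(p)$ at $y$ is continuous in $p$. By Brouwer's theorem, the map
$$p_j\mapsto\min\{2+\beta,\ \max\{0,\ p_j+\operatorname{dem}_j(p)-s_j\}\}$$
has a fixed point $p$ in $[0,2+\beta]^M$.

An object priced at $1+\beta$ or more has zero demand, so $p_j<1+\beta$ for all $j$. Hence demand is at most $s_j$, with equality when $p_j>0$. The resulting plan $x^*$ is envyfree. The point $z^*=z(x^*)$ is supported in $F(p)$, so $x^*\in\mathcal E(y)$.

*The support of $z^*$ spans.* A hyperplane contains $(y,s)$ either for every population $y$ or only for a null set of them. Restrict attention to regular $y$ outside these null sets, for the finitely many hyperplanes spanned by columns of $A$.

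Suppose that the columns in $\operatorname{supp}z^*$ lie in such a hyperplane, with normal $(\mu,\lambda)$. The hyperplane contains $(y,s)$, so it contains $(y',s)$ for every population $y'$. Thus all the $\mu_t$ are equal. The type with the empty list receives $\emptyset$, which gives $\mu=0$. The type with the list $(j)$ receives $\{j\}$ with positive probability, which gives $\lambda_j=0$. The normal is therefore zero, a contradiction.

If $p\ne0$, then $\operatorname{supp}z^*$ contains fewer than $m$ objects. Since it has at least $|T|+m$ elements, some type receives two different bundles. The better of the two has price strictly between $1$ and $1+\beta$.

*A full set for (a).* Let $D$ consist of $Z(p)$ and the pairs $(t,B)$ with both of these properties:

- $B$ is the best bundle that $t$ can afford at some budget of at least $1$.
- $p(B\setminus\{j\})\le1$ for some $j$.

Then $D\subseteq F(p)$, and every allocation supported in $D$ is EF1. As in [5], removing the most expensive object from a bundle of price at most $1+\beta$ leaves a price of at most $(1+\beta)(1-1/k)\le1$. Hence $\operatorname{supp}z^*\subseteq D$.

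To show that $D$ is full, it remains to show that it generates. Every type occurs in $D$, and $Z(p)\subseteq D$. It therefore suffices to obtain $(0,e_a)$ for each object $a$ with $p_a>0$.

If there is such an object, some bundle costs more than $1$. List the objects by decreasing price, and let $B$ be the shortest initial segment that costs more than $1$. Then $|B|\le k$, and removing any one object from $B$ leaves a price of at most $1$. Let $o$ be the last object of $B$, and put $B^-=B\setminus\{o\}$. There are three cases.

- Suppose $a\in B$. The type that lists $B$ with $a$ last has both $B$ and $B\setminus\{a\}$ in $D$. The two columns differ by $(0,e_a)$.
- Suppose $a\notin B$ and $p(B^-\cup\{a\})>1$. The type that lists $B^-$ and then $a$ has both $B^-\cup\{a\}$ and $B^-$ in $D$. These columns also differ by $(0,e_a)$.
- Suppose $a\notin B$ and $p(B^-\cup\{a\})\le1$. The type that lists $B^-$, then $o$, then $a$, buys $B$ at budget $p(B)$ and buys $B^-\cup\{a\}$ at budget $1$. These columns differ by $(0,e_o-e_a)$, and the first case supplies $(0,e_o)$.

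*A full set for (b).* Take instead the smaller set $D=\operatorname{supp}z^*\cup Z(p)$. Every allocation supported in it is EF1 and is an exact equilibrium with budgets in $[1,1+\beta]$.

If $p_a>1$, a type whose two best bundles are $\{a\}$ and $\emptyset$, in this order, receives both. This gives $(0,e_a)$.

If $0<p_a\le1$, choose $B$ with $1<p(B)<1+\beta$. A type whose order begins with $B,\{a\}$ gives $(0,\chi_B-e_a)$. A type whose order begins with $B,\emptyset$ gives $(0,\chi_B)$. Hence this $D$ is full as well.

*The mechanisms.* Repeat the covering and threshold construction in the proof of Theorem 1(b). Take $K^*$ to be any compact set of the populations allowed above with measure greater than $1-\varepsilon$, and omit the steps involving $\varphi$. At each center, apply Proposition 2 with its plan $x^*$ and its set $D$. For almost every $y$ and all large $\nu$, Proposition 2(b) and (c) hold with $\varepsilon=2^{-\nu}$ at every profile typical for $y$. This proves both parts. ∎

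## 8 Discussion

We determined what exact strategyproofness and exact ex post efficiency permit in almost every large multiple assignment market with a fixed set of objects. Strategyproofness forces the limit plan to be envyfree, and ex post efficiency forces it to be a mixture of efficient plans. Imposing the two requirements together adds no further restriction. The unequal outcomes of serial dictatorship are therefore not a consequence of these axioms in such markets. When truncation is allowed, the axioms are compatible with EF1 for all agents with high probability.

The results have several limits. Strategyproofness concerns an agent's lottery, and we do not claim that it holds for each realization of the mechanism's randomness. We do not claim non-bossiness. The convergence statements require full support, exclude a null set of populations, and come with no useful bound on the number of agents. They are existence results and not practical procedures.

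Three questions remain open. Does the characterization extend to every population, including those without full support? Can EF1 hold with probability exactly one at most profiles? Finally, how much of $\mathcal E(y)$ survives if the lexicographic envyfreeness of [17] is imposed exactly, at every profile?

## A Missing Proofs

### A.1 Proof of Lemma 1

*1 implies 2.* Condition 2 asks for prices $p\ge0$ that vanish on the objects with $z_j>0$ and satisfy $p\cdot(\chi_{B'}-\chi_B)>0$ whenever $z_{tB}>0$ and $B'\succ_tB$.

We use the following theorem of the alternative [12]. For a rational matrix $Q$, either $Qp>0$ has a solution $p\ge0$, or $\alpha^{\mathsf T}Q\le0$ has a nonzero integer solution $\alpha\ge0$.

So if condition 2 fails, there are nonnegative integers $\alpha_{tBB'}$, not all zero and indexed by the triples above, such that
$$\sum\alpha_{tBB'}\,(\chi_{B'}-\chi_B)_j\le0\qquad\text{whenever }z_j=0.\tag{6}$$
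Move a small multiple of the mass $\alpha_{tBB'}$ from $B$ to $B'$. This is feasible, so $z$ is not efficient.

*2 implies 3.* Put $\gamma_t(B)=\min\{p(B'):B'\succeq_tB\}$ and
$$u_{tB}=\gamma_t(B)-\eta\,\big|\{B'\succ_tB:\gamma_t(B')=\gamma_t(B)\}\big|.$$
For small $\eta>0$ we have $u\in\mathcal U$. Also $u_{tB}\le p(B)$, with equality on $G(p)$. On $P(b)$, the objective is therefore at most the price of the total supply, and $z$ achieves this bound.

*3 implies 1.* An improvement would strictly increase the objective.

*The remaining claims.* By condition 3, the efficient set is a union of faces. Given two efficient points, join their objectives by a segment in $\mathcal U$. Along this segment, the set of maximizers is nonempty, convex and upper hemicontinuous. The union of these sets is therefore connected, and it consists of efficient points.

Since preferences are strict, a Pareto improvement of a finite allocation moves some agents to strictly better bundles and leaves the rest unchanged. So efficient integer points describe Pareto efficient allocations.

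Finally, suppose that $\zeta^n/n\to z$ along a subsequence and that $z$ is not efficient. The coordinates of $\zeta^n$ on $\operatorname{supp}z$ tend to infinity. For large $n$, the integer moves in (6) are then a feasible Pareto improvement of $\zeta^n$. ∎

### A.2 Proof of Lemma 2

*Condition (R2).* There are finitely many hyperplanes to consider. Each contains both vectors on an affine set of populations, so it suffices to show that this set is proper.

Suppose that a normal $(\mu,\lambda)$ annihilates both vectors for every $y$. Taking $y=e_t$ gives
$$-\mu_t=\lambda\cdot s=\lambda\cdot\chi_{\operatorname{top}_t(M)}\qquad\text{for all }t.$$
Every set of $k$ objects is a favorite and $k<m$, so $\lambda$ is constant. By (A2), this constant is zero. Then $\mu=0$ as well, a contradiction.

*Condition (R1).* By (A2), we may discard the null set on which $\sum_jq(M,y)_j=\sum_js_j$. Suppose that (R1) fails at some remaining $y$ of full support. At the first failure, objects $j_1,\dots,j_{r-1}$ have run out one at a time. Then $j_r$ runs out either together with another object or at time $1$.

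Add a coordinate $0$ for time. Put $\hat q^{\,i}=(1,q(O_i,y))$ and $\hat s=(1,s)$. Then $\hat s=\sum_{i<r}w_i\hat q^{\,i}$ on a set of $r+1$ coordinates, namely $j_1,\dots,j_r$ and one more. On these coordinates,
$$\det(\hat q^{\,0},\dots,\hat q^{\,r-1},\hat s)=0 .$$
This determinant is one of finitely many polynomials in $y$. It suffices to show that it does not vanish on the whole simplex.

The vectors $\hat s,\hat q^{\,1},\dots,\hat q^{\,r-1}$ are independent on the coordinates $j_1,\dots,j_r$, where they form a triangular matrix with positive diagonal. Hence the cofactor vector $\lambda$ of the column $\hat q^{\,0}$ is nonzero. Extend it by zeros to the other coordinates. It satisfies $\lambda\cdot\hat s=\lambda\cdot\hat q^{\,0}=0$.

For an object $a\ne j_1$, take two lexicographic types that rank $M\setminus\{j_1\}$ identically, with $a$ in position $k$. Let one rank $j_1$ first and the other rank it last. Moving mass from the second type to the first changes $\hat q^{\,0}$ in the direction $e_{j_1}-e_a$ and leaves the other columns unchanged. The determinant changes at rate $\lambda_{j_1}-\lambda_a$.

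If all these rates vanish, $\lambda$ equals a constant $\lambda_*$ on $M$. Then
$$\lambda_0+\lambda_*\sum_js_j=0=\lambda_0+\lambda_*\sum_jq(M,y)_j .$$
This forces $\lambda=0$, a contradiction. ∎

### A.3 Proof of Lemma 3

Suppose that $\|N/n-y\|<\rho$. Hoeffding's inequality for sampling without replacement [16] bounds by $2e^{-2\rho^2n}$ the probability that the number of agents of a given type in a given interval of turns differs from its mean by more than $\rho n$. By a union bound, with probability $1-o(1)$ every interval of $\ell$ turns contains $\ell y_t\pm2\rho n$ agents of each type $t$.

On this event, any $\ell$ consecutive turns with available set $O$ consume $\ell\,q(O,y)+O(\rho n)$. Suppose that phase $i$ begins with available set $O_i$, with time and remaining supply, divided by $n$, within $O(\rho)+o(1)$ of their continuous values. This holds for $i=0$.

The rates on $O_i$ are positive. If $i<r$, then by (R1) only $j_{i+1}$ runs out at the end of the continuous phase, and this happens before time $1$. So for small $\rho$ and large $n$, the object $j_{i+1}$ runs out first and alone in the finite run, with the same order of error in time and supply. If $i=r$, all remaining objects have positive supply at time $1$, so none runs out. Induction on $i$ proves both claims. ∎

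### A.4 Proof of Lemma 4

Since $\operatorname{supp}z$ generates, there is an integer matrix $A'$ such that $AA'$ is the identity and the rows of $A'$ outside $\operatorname{supp}z$ are zero.

Round each coordinate of $v$ up or down at random, preserving its mean, and call the result $\tilde v$. Put
$$\zeta=\tilde v+A'(Av-A\tilde v).$$
Then $\zeta$ is integral and supported in $S$, with $A\zeta=Av$ and $\mathbb E[\zeta]=v$.

The correction is bounded by a constant and is supported in $\operatorname{supp}z$. For small $\rho$, the coordinates of $v$ there grow linearly in $n$. Hence $\zeta\ge0$. Since $S\subseteq F(p)$, Lemma 1 shows that $\zeta$ describes Pareto efficient allocations. ∎

### A.5 Proof of Lemma 5

Choose $z'\in P(b)$ with support $S\cap E$. For small $\eta>0$, put $\tau'=\tau+\eta<1$ and
$$z_1=\frac{(1-\tau)z-\eta z'}{1-\tau'},\qquad z_2=\frac{\tau z^*+\eta z'}{\tau'}.$$
Both points lie in $P(b)$, and
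$$(1-\tau')z_1+\tau'z_2=(1-\tau)z+\tau z^*=:\bar z .$$
The point $z_1$ is near $z$ and has support $S$, so $(z_1,S)$ is safe. The point $z_2$ has support $S\cap E$, so Lemma 4 applies to $(z_2,E)$.

Let $v\ge0$ be supported in $S\cup E$, with $Av$ integral, and write $v=n\bar z+h$. Note that $h\ge0$ on $E\setminus S$. Put
$$v_1=nz_1+\frac{h|_S}{1-\tau'},\qquad v_2=nz_2+\frac{h|_{E\setminus S}}{\tau'}.$$
Then $v=(1-\tau')v_1+\tau'v_2$ and $\|Av-Av_1\|=O(\|h\|)$.

Since $S\cap E$ spans, there is a vector $h'$ supported on it with $Ah'=Av-Av_1$ and $\|h'\|=O(\|h\|)$. Replace $v_1$ by $v_1+h'$, and replace $v_2$ by $v_2-(1-\tau')h'/\tau'$. Their weighted average is still $v$, and both now have image $Av$.

If $\|h\|/n$ is small, both vectors are nonnegative, and $v_1/n$ and $v_2/n$ are near $z_1$ and $z_2$. Their supports lie in $S$ and $E$ respectively. So both are implementable for large $n$, and $v_2$ uses only points supported in $E$. Its weight is $\tau'\ge\tau$. ∎

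### A.6 Proof of Lemma 6

If $(t,B)$ and $(t,B')$ belong to a set, its lattice contains $(0,\chi_B-\chi_{B'})$. A set in which every type occurs generates as soon as its lattice contains every $(0,e_j)$. We drop the first component from this notation.

**Part (a).** The set $S_0$ contains the objects of $O_r$. Consider a lexicographic type that ranks $j_i$ first. Her choices from $O_{i-1}$ and $O_r$ differ by $e_{j_i}$ plus a vector supported on $O_i$. Downward induction on $i$ shows that $S_0$ generates. Being the support of $z(x^0)$, it is full.

Set $p_{j_i}=2^{-i}$, and set all other prices to zero. A bundle that $t$ prefers to $\operatorname{top}_t(O_i)$ contains one of $j_1,\dots,j_i$. It therefore costs more than any subset of $O_i$. Hence $S_0\subseteq F(p)$.

We prove (b) and (c) in four steps.

**Step 1: a lattice property.** Let $p\ne0$ and $Z=Z(p)$. Let $Z'\subseteq Z$ omit at most one object. We show that $G(p)\cup Z'$ generates.

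For an object $a\notin Z$, consider a lexicographic type that ranks $a$ first and the objects of $Z$ next. Compare her choices at budgets $p_a$ and $0$.

If $|Z|\ge k$, the difference is $e_a-e_j$, where $j$ is her $k$th object of $Z$. This $j$ can be any object of $Z$. Since $k\ge2$, the set $Z'$ is nonempty, and we obtain every unit vector.

If $|Z|<k$, the difference is $e_a$. For $j\in Z$, take a set $B$ of $k-|Z|+1$ objects outside $Z$, which exists because $m>k$. Consider a lexicographic type that ranks $B$ first and then $Z$, with $j$ last in $Z$. Her favorite is $B\cup(Z\setminus\{j\})$, and her choice at budget $0$ is $Z$. The difference $\chi_B-e_j$ yields $e_j$.

**Step 2: a nondegenerate polytope.** Let $f\in\mathbb R^I$ put mass $y_t$ on $(t,\operatorname{top}_t(M))$ for each $t$, and zero elsewhere. Put $b_\eta=b-\eta Af$.

For all small $\eta>0$, the polytope $P(b_\eta)$ is nonempty. By (R2), $b_\eta$ lies in no hyperplane spanned by columns of $A$. So every point of $P(b_\eta)$ has a spanning support.

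Let $z\in P(b_\eta)$ be supported in $F(p)$. Then $z+\eta f$ lies in $P(b)$ and is also supported in $F(p)$. We must have $p\neq0$, since $r\ge1$ means that the favorites are not jointly feasible. Step 1 now gives:

> $(*)$ If $Z'\subseteq Z(p)$ omits at most one object, and $G(p)\cup Z'$ contains the support of a point of $P(b_\eta)$, then $G(p)\cup Z'$ is full.

**Step 3: part (b).** Let $z$ be an efficient vertex of $P(b)$. It maximizes some $u\in\mathcal U$. The set $\mathcal U$ is open, and the coordinates $(t,B)$ determine a point of $P(b)$. So we can perturb $u$ to make $z$ its unique maximizer.

Let $z_\eta$ maximize $u$ over $P(b_\eta)$. For a fixed small $\eta_0$, the point $(1-\eta/\eta_0)z+(\eta/\eta_0)z_{\eta_0}$ lies in $P(b_\eta)$ and tends to $z$ as $\eta\to0$. Hence every limit point of $z_\eta$ maximizes $u$ over $P(b)$, and $z_\eta\to z$.

For small $\eta$ we therefore have $\operatorname{supp}z\subseteq\operatorname{supp}z_\eta\subseteq F(p)$ for some $p$. This $F(p)$ is full by $(*)$.

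**Step 4: part (c).** Form a graph whose vertices are the finitely many full sets $F(p)$. Join two of them if their intersection is full.

Fix a small $\eta$, and let $z\in P(b_\eta)$ be efficient. Call $p$ *exact for $z$* if $\operatorname{supp}z\subseteq F(p)$ and $Z(p)=M\cap\operatorname{supp}z$. Exact prices exist, since we can slightly raise any superfluous zero prices. They form a convex set, and each gives a full set by $(*)$.

If $p'$ is exact and sufficiently near an exact $p$, then $F(p)\subseteq F(p')$. So all exact prices for $z$ give vertices in one component of the graph. Denote this component by $\mathcal C(z)$.

Let $z'\in P(b_\eta)$ be efficient, with $\operatorname{supp}z'$ obtained from $\operatorname{supp}z$ by adding one index $i$. Let $p$ be exact for $z'$.

- If $i\notin M$, then $p$ is also exact for $z$.
- If $i\in M$, raise $p_i$ slightly to obtain prices $p'$ exact for $z$. Then $F(p)\cap F(p')$ contains $G(p)\cup(Z(p)\setminus\{i\})$, which is full by $(*)$.

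In both cases $\mathcal C(z)=\mathcal C(z')$.

Since all supports span, a face of $P(b_\eta)$ whose relative interior has support $S$ has dimension $|S|-|T|-m$. Any two nested faces of a polytope are joined by a chain in which the dimension rises by one at each step [13]. Therefore $\mathcal C(z)=\mathcal C(z')$ whenever $z'$ is efficient and $\operatorname{supp}z\subseteq\operatorname{supp}z'$.

It follows that $\mathcal C$ is locally constant on the efficient part of $P(b_\eta)$. That set is connected by Lemma 1, so $\mathcal C$ is constant.

Finally, each full set $F(p)$ is the support of a point $z\in P(b)$. If $\eta$ is small enough, $z-\eta f\in P(b_\eta)$ has the same support, and $p$ is exact for it. One $\eta$ works for all these finitely many sets. Hence the graph is connected. ∎

### A.7 Proof of Lemma 7

By Lemma 6, there is a sequence $F(p^1),\dots,F(p^L)$, possibly with repetitions, that includes every full set of this form, has $S_0\subseteq F(p^1)$, and has full consecutive intersections. Put $S_l=S_{l-1}\cup F(p^l)$. Then $S_{l-1}\cap F(p^l)$ is full for every $l\le L$.

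Let $g_l$ be the plan in which each agent buys her best affordable bundle at prices $p^l$, with a budget drawn uniformly from the finite set $\{p^l(B):B\in\mathcal B\}$. This plan is envyfree, and its support is exactly $G(p^l)$.

We construct $x^l$ by induction, keeping $(z(x^l),S_l)$ safe. For $l=0$, safety follows from Lemmas 4 and 6(a). Given $x^{l-1}$, Lemma 5 with $E=F(p^l)$ and $\tau=0$ shows that $(z(x^{l-1}),S_l)$ is safe.

The consumption vectors on $J$ of the directions $\xi_{i-1}-\xi_r$ form a triangular matrix with positive diagonal. So there are numbers $a_i$ for which the direction
$$d=g_l-\xi_r+\sum_{i=1}^ra_i(\xi_{i-1}-\xi_r)$$
changes the consumption of each $j\in J\cap S_l$ by $-1$, and that of each $j\in J\setminus S_l$ by $0$.

Put $x^l=x^{l-1}+\eta d$ for small $\eta>0$. The old coefficients remain positive, and $g_l$ receives coefficient $\eta$. The objects outside $J$ keep a positive unused supply. So $x^l$ is feasible and $\operatorname{supp}z(x^l)=S_l$. Since safety is open, the whole segment is safe with $S_l$ when $\eta$ is small.

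For the last step, put $g_{L+1}=x^*$ and $x^{L+1}=(1-\tau)x^L+\tau x^*$. By Lemma 1, $z(x^*)$ is a convex combination of efficient vertices of $P(b)$. By Lemma 6(b), each of these vertices is supported in a full set $F(p)\subseteq S_L$.

Apply Lemma 5 once for each vertex. This shows that every convex combination of $z(x^L)$ and these vertices with positive weight on $z(x^L)$ has support $S_L$ and is safe with $S_L$. These combinations include the whole last segment. ∎
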